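\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,style=definition,sibling=theorem]{definition}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}

\title{A short proof that mean and geometric median\\ are close in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schwank and Drton showed that the geometric median of an $M$-dependent random vector in $\mathbb{R}^p$ differs from the mean by $\mathcal{O}(1/p)$ in every component, and they identified the leading term. We give a short, elementary proof of both results. It caps the weights in the equation for the median, which removes the need for inverse moments. The argument uses no densities, and three moments suffice for the expansion as well as for the bound.
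\end{abstract}

\section{Introduction}

Using the geometric median as a robust substitute for the mean introduces a bias. \citet{SD} discovered that this bias disappears in high dimensions if the dependence between components has finite range. Assuming bounded densities, bounded third moments and variances bounded away from zero, they proved that it is $\mathcal{O}(1/p)$ in maximum norm in dimension $p$. With more than three moments, they also expanded each component to first order. The longest part of their proof estimates inverse moments of the distance between the random vector and its median.

This note proves both theorems without such estimates. The median is a weighted mean, with weights inversely proportional to distance. We cap the weights, at an exponentially small cost, and thereby make them Lipschitz. The bound then follows from a linear inequality for the bias, and the expansion from dominated convergence.

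Section~\ref{sec:results} presents the argument and the results. Section~\ref{sec:discussion} compares them with earlier work and names the sources of the ideas we use. Appendix~\ref{sec:proofs} contains complete proofs, which rely only on textbook facts.

\section{Background and notation}\label{sec:background}

Let $\bX=(X_1,\dots,X_p)$ have mean $\bmu$, and write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and the maximum norm. A \emph{geometric median} $\bfm$ of $\bX$ is a minimizer of $\bv\mapsto\E\|\bX-\bv\|$. This function is continuous and tends to infinity with $\|\bv\|$, so minimizers exist. Our statements hold for each of them.

A finite or infinite sequence $(X_j)$ is \emph{$M$-dependent} if, for every $k$, the families $(X_j)_{j\le k}$ and $(X_j)_{j>k+M}$ are independent. Splitting off one block at a time shows that consecutive blocks at distance more than $M$ from each other are mutually independent. In particular:
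\begin{enumerate}
\item[(I1)] $X_i$ is independent of $(X_j)_{|j-i|>M}$;
\item[(I2)] among $X_1,\dots,X_p$ there are at least $p/(M+1)$ mutually independent variables, namely $X_1,X_{M+2},X_{2M+3},\dots$
\end{enumerate}
Sums over $|j-i|\le M$ run over those $j$ for which $X_j$ is defined.

\section{Theoretical results}\label{sec:results}

Table~\ref{tab:overview} lists the two results and compares their assumptions with the original ones. We work with the following distributions.

\begin{definition}
For an integer $M\ge0$ and reals $0<\sigma\le L$, the class $\cC(M,\sigma,L)$ consists of the $M$-dependent random vectors and sequences with $\Var[X_i]\ge\sigma^2$ and $\E|X_i-\mu_i|^3\le L^3$ for all $i$.
\end{definition}

The class $\cD(M,q,c,\sigma_{\min},C)$ of \citet{SD} asks for $M$-dependence, marginal densities bounded by $c$, variances at least $\sigma_{\min}^2$, and $\E|X_i|^q\le C$, where $C\ge1$. By the inequalities of Jensen and Minkowski,
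\[
\cD(M,q,c,\sigma_{\min},C)\subset\cC(M,\sigma_{\min},2C^{1/3})\qquad\text{for } q\ge3,
\]
so the theorems below contain theirs.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Result & \citet{SD} & This note & Reference\\
\midrule
$\|\bfm-\bmu\|_\infty=\mathcal{O}(1/p)$ & $q\ge3$, bounded densities & $q\ge3$ & Theorem~\ref{thm:bound}\\
$m_{p,i}=\mu_i-\alpha_i/p+o(1/p)$ & $q>3$, bounded densities & $q\ge3$ & Theorem~\ref{thm:expansion}\\
\bottomrule
\end{tabular}
\caption{Assumptions on the densities and on the number $q$ of bounded moments.}
\label{tab:overview}
\end{table}

Mean and median both commute with shifts and scaling. Passing to $(\bX-\bmu)/L$ and renaming $\sigma/L$ as $\sigma$, we may therefore assume that $\bX$ is \emph{standardized}, meaning that $\bX\in\cC(M,\sigma,1)$ and $\bmu=\mathbf{0}$. The task is then to show that $\bfm$ is small.

Put $S:=\|\bX-\bfm\|^2/p$. Formally, the first order condition for the median reads $m_i\E[S^{-1/2}]=\E[X_iS^{-1/2}]$. The difficulty with this equation is the singularity at $S=0$. However, $S$ is very unlikely to be small, wherever $\bfm$ may lie. Define
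\[
a:=\frac{\sigma^2}{6(M+1)},\qquad \lambda:=\frac{\sigma^4}{64}.
\]

\begin{restatable}{lemma}{lemSmallBall}\label{lem:smallball}
If $\bX$ is standardized, then $\prob(\|\bX-\bv\|^2<ap)\le e^{-\lambda ap}$ for every $\bv\in\mathbb{R}^p$.
\end{restatable}

We therefore replace $s^{-1/2}$ by the capped weight
\[
w(s):=\max(s,a)^{-1/2},
\]
which is bounded, and Lipschitz on $\mathbb{R}$ with constant $\ell:=\tfrac12a^{-3/2}$. Next, setting the components $X_j$ with $|j-i|\le M$ to zero changes $S$ into $S-\Delta_i/p$, where
\[
\Delta_i:=\sum_{|j-i|\le M}(X_j^2-2m_jX_j).
\]
The new variable is independent of $X_i$. Together, these two modifications give the equation behind both theorems.

\begin{restatable}{lemma}{lemEquation}\label{lem:equation}
If $\bX$ is standardized, then for every $i\le p$,
\[
m_i\E[w(S)]=\E\big[X_i\big(w(S)-w(S-\Delta_i/p)\big)\big]+\varepsilon_i,
\qquad |\varepsilon_i|\le\sqrt p\,e^{-\lambda ap}.
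\]
\end{restatable}

The factor $\E[w(S)]$ is at least $1/2$, and the two weights on the right differ by at most $\ell|\Delta_i|/p$. Hence $\|\bfm\|_\infty$ is at most a constant times $(1+\|\bfm\|_\infty)/p$, which yields the main theorem.

\begin{restatable}{theorem}{thmBound}\label{thm:bound}
There is a constant $B=B(M,\sigma,L)$ such that, for every $p\ge1$, every geometric median $\bfm$ of a $p$-variate $\bX\in\cC(M,\sigma,L)$ satisfies $\|\bfm-\bmu\|_\infty\le B/p$.
\end{restatable}

Now take an infinite sequence and let $\bfm_p$ be a geometric median of its first $p$ terms. If the average variance converges to $\bar\sigma^2$, then so does $S$, in probability. After multiplication by $p$, the difference in Lemma~\ref{lem:equation} turns into a derivative. The coefficient in the next theorem arises as $w'(\bar\sigma^2)/w(\bar\sigma^2)=-1/(2\bar\sigma^2)$.

\begin{restatable}{theorem}{thmExpansion}\label{thm:expansion}
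Suppose that $(X_j)_{j\in\mathbb{N}}\in\cC(M,\sigma,L)$ and $\frac1p\sum_{j=1}^p\Var[X_j]\to\bar\sigma^2$. Then, for each fixed $i$, as $p\to\infty$,
\[
m_{p,i}=\mu_i-\frac{\alpha_i}{p}+o\Big(\frac1p\Big),\qquad
\alpha_i:=\frac1{2\bar\sigma^2}\sum_{|j-i|\le M}\E\big[(X_i-\mu_i)(X_j-\mu_j)^2\big].
\]
\end{restatable}

\section{Discussion}\label{sec:discussion}

For the class $\cD$, both theorems are due to \citet{SD}, who also illustrate them by simulations. We keep their central idea of subtracting from the first order condition a term that vanishes by (I1). The use of the independent subfamily (I2), and the law of large numbers by truncation, also appear in their proof. Earlier, \citet[Theorem~3.3 in the arXiv version]{MS} bounded the Euclidean bias through the first order condition and a ratio of inverse moments; the crude estimate \eqref{eq:crude} below can be found there. For an independent components model, \citet{LWYZ} note that the sample geometric median and the sample mean are asymptotically equivalent in high dimensions.

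Our simplification comes from the cap. To handle the singular weight, Schwank and Drton split an inverse moment into three integrals. They treat one with the density bound, and another with truncation and the concentration inequality of \citet{Janson}. They then prove separately that the components of the median are bounded, and remove a second layer of neighbors to make a numerator independent of its denominator. For the expansion they add a uniform integrability argument, which is where $q>3$ enters. With a Lipschitz weight, Lemma~\ref{lem:smallball} and one pointwise inequality replace all these steps.

The individual tools are known. Inverse distance weights go back to \citet{Weiszfeld}, and capping them is a standard way to stabilize his algorithm; see \citet{PKH}. There the cap is a numerical safeguard, whereas we apply it at a distance of order $\sqrt p$, comparable to the typical distance from the median. Lemma~\ref{lem:smallball} combines symmetrization with the Laplace transform argument for small ball probabilities, as in \citet[Lemma~2.2]{RV}. The first order condition in the presence of an atom, which we rederive, is classical; see \citet{VZ}.

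Three moments are needed for Theorem~\ref{thm:bound}. Fix $2\le q<3$ and take independent Pareto components with density $\theta x^{-\theta-1}$ on $[1,\infty)$, where $3<\theta\le4$. The densities are at most $4$, the variances lie in $[2/9,3/4]$, and the $q$-th moments are at most $3/(3-q)$. All these sequences thus belong to a single class $\cD$. Yet $p\,|m_{p,1}-\mu_1|\to|\alpha_1|$ by Theorem~\ref{thm:expansion}, and $\alpha_1\to\infty$ as $\theta\downarrow3$.

The ordering of the components, in contrast, is inessential. Suppose only that each $X_i$ is independent of $(X_j)_{j\notin N_i}$ for some set $N_i\ni i$ of size at most $D$. Repeatedly choosing a remaining index $i$ and discarding $N_i$ produces at least $p/D$ mutually independent components. So (I1) and (I2) have direct analogues, and the proof of Theorem~\ref{thm:bound} applies with sums over $N_i$ and with $D$ in place of $M+1$ and $2M+1$.

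\appendix
\section{Proofs}\label{sec:proofs}

As explained in Section~\ref{sec:results}, we assume throughout that $\bmu=\mathbf{0}$ and $L=1$. Then $a\le1$, and by H\"older's inequality $\E[X_j^2]$, $\E|X_iX_j|$ and $\E|X_iX_j^2|$ are all at most $1$.

\subsection{Proof of Theorem~\ref{thm:bound}}
\thmBound*
\begin{proof}
By Jensen's inequality and the minimality of $\bfm$,
\begin{equation}\label{eq:crude}
\|\bfm\|\le\E\|\bX-\bfm\|\le\E\|\bX\|\le\sqrt p.
\end{equation}
Thus $\E[1/w(S)]\le\E\sqrt S+\sqrt a\le2$, and Jensen's inequality gives $\E[w(S)]\ge1/2$.

Let $\delta:=\|\bfm\|_\infty$ and choose $i$ with $|m_i|=\delta$. Lemma~\ref{lem:equation} and the Lipschitz property of $w$ yield
\[
\frac\delta2\le\frac{\ell}{p}\E|X_i\Delta_i|+|\varepsilon_i|
\le\frac{\ell(2M+1)(1+2\delta)}{p}+\sqrt p\,e^{-\lambda ap}.
\]
Since $p^{3/2}e^{-\lambda ap}$ is bounded in $p$, there is a constant $K=K(M,\sigma)$ with
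\begin{equation}\label{eq:linear}
\delta\le\frac{K(1+\delta)}{p}.
\end{equation}
By \eqref{eq:crude} we have $1+\delta\le2p$, so \eqref{eq:linear} gives $\delta\le2K$. Using \eqref{eq:linear} once more, we obtain $\delta\le K(1+2K)/p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expansion}}
\thmExpansion*
\begin{proof}
The variables $S$ and $\Delta_i$ now depend on $p$, and we take $p\ge i+M$. We first show that $S\to\bar\sigma^2$ in probability. For $t>0$, let $T_j:=\min(X_j^2,t^2)$, so that $0\le X_j^2-T_j\le|X_j|^3/t$. The covariance of $T_j$ and $T_k$ is at most $t^4$, and it vanishes for $|j-k|>M$. Therefore
\[
\E\bigg|\frac1p\sum_{j=1}^p\big(X_j^2-\E[X_j^2]\big)\bigg|\le t^2\sqrt{\frac{2M+1}{p}}+\frac2t .
\]
Letting $p\to\infty$ and then $t\to\infty$ shows that $\|\bX\|^2/p\to\bar\sigma^2$ in probability. The same holds for $S$, because $\big|\sqrt S-\|\bX\|/\sqrt p\,\big|\le\|\bfm_p\|_\infty\le B/p$ by Theorem~\ref{thm:bound}.

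That theorem also gives $\Delta_i\to Q:=\sum_{|j-i|\le M}X_j^2$ pointwise. Hence both $S$ and $S-\Delta_i/p$ converge in probability to $\bar\sigma^2$. Since $\bar\sigma^2\ge\sigma^2>a$, the function $w$ is continuously differentiable near this point. By the mean value theorem,
\[
pX_i\big(w(S)-w(S-\Delta_i/p)\big)\longrightarrow w'(\bar\sigma^2)X_iQ\qquad\text{in probability.}
\]
The left side is bounded in absolute value by $\ell|X_i|\sum_{|j-i|\le M}(X_j^2+2B|X_j|)$, which is integrable and does not depend on $p$. By dominated convergence, the expectations converge too. Likewise $\E[w(S)]\to w(\bar\sigma^2)$, as $w$ is bounded and continuous. Multiplying the equation in Lemma~\ref{lem:equation} by $p$ and using $p\varepsilon_i\to0$, we conclude that
\[
p\,m_{p,i}\longrightarrow\frac{w'(\bar\sigma^2)}{w(\bar\sigma^2)}\E[X_iQ]=-\frac{\E[X_iQ]}{2\bar\sigma^2}=-\alpha_i.\qedhere
\]
\end{proof}

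\subsection{Proof of Lemma~\ref{lem:smallball}}
\lemSmallBall*
\begin{proof}
We use $e^{-u}\le1-u+u^{3/2}$ for $u\ge0$, which follows from Taylor's theorem if $u\le1$ and is trivial otherwise. Let $X_j'$ be an independent copy of $X_j$ and put $Z:=X_j-X_j'$. Then $\E[Z^2]\ge2\sigma^2$, $\E|Z|^3\le8$ and $Z^2\le2(X_j-v_j)^2+2(X_j'-v_j)^2$. Hence
\[
\big(\E e^{-2\lambda(X_j-v_j)^2}\big)^2\le\E e^{-\lambda Z^2}\le1-2\lambda\sigma^2+8\lambda^{3/2}=1-\lambda\sigma^2\le e^{-\lambda\sigma^2}.
\]
Now apply Markov's inequality and keep only the independent components from (I2):
\[
\prob(\|\bX-\bv\|^2<ap)\le e^{2\lambda ap}\E e^{-2\lambda\|\bX-\bv\|^2}
\le\exp\Big(2\lambda ap-\frac{\lambda\sigma^2p}{2(M+1)}\Big)=e^{-\lambda ap}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equation}}
\lemEquation*
\begin{proof}
Let $U:=(X_i-m_i)/\|\bX-\bfm\|$, with $U:=0$ if $S=0$, and let $\mathbf{e}_i$ be the $i$-th unit vector. As $t\downarrow0$,
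\[
\frac{\|\bX-\bfm\pm t\mathbf{e}_i\|-\|\bX-\bfm\|}{t}\longrightarrow\pm U+1_{\{S=0\}}.
\]
These quotients lie in $[-1,1]$ and have nonnegative expectation, since $\bfm$ is a minimizer. Dominated convergence gives $|\E[U]|\le\prob(S=0)$.

Next, $(X_i-m_i)w(S)=\sqrt p\,U\min(1,\sqrt{S/a})$. This differs from $\sqrt p\,U$ only when $0<S<a$, and then by at most $\sqrt p$. By Lemma~\ref{lem:smallball},
\[
\big|\E[(X_i-m_i)w(S)]\big|\le\sqrt p\,\prob(S<a)\le\sqrt p\,e^{-\lambda ap}.
\]
In other words, $m_i\E[w(S)]=\E[X_iw(S)]+\varepsilon_i$ with $\varepsilon_i$ as claimed. Finally,
\[
pS-\Delta_i=\sum_{|j-i|>M}(X_j-m_j)^2+\sum_{|j-i|\le M}m_j^2
\]
is independent of $X_i$ by (I1). As $w$ is bounded and $\E[X_i]=0$, we have $\E[X_i\,w(S-\Delta_i/p)]=0$. Subtracting this term completes the proof.
\end{proof}

\end{document}
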